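# Sharp Convergence Rates for Transductive Active Learning without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive active learning, a Gaussian process is observed on one set of points in order to predict it on another. The standard methods greedily maximize either the information gained about the targets (ITL) or the reduction in their variance (VTL). Their known pointwise convergence rates assume a submodular objective, which can fail as soon as the learner may sample outside the target set. We remove this assumption, using a decomposition of the posterior variance from the theory of sparse Gaussian processes. For ITL, we prove a bound for arbitrary kernels, sample spaces and target spaces, together with matching lower bounds. On finite problems the rate is exactly $1/n$ or $1/\sqrt n$, according to an explicit criterion, so ITL can be polynomially slower than the best design. For VTL, we prove the optimal uniform rate for Matérn kernels at every noise level when the targets can be sampled. Finally, we give a greedy rule whose worst-case reducible variance is within a factor $1+o(1)$ of that of the best design.

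## 1. Introduction

A learner often cannot collect data where its predictions are needed. Safe exploration, sensor placement and the selection of fine-tuning data all involve a *sample space* $S$ and a different *target space* $A$. Two greedy rules are commonly used with Gaussian process (GP) models. One selects the observation most informative about the targets (MacKay, 1992). The other selects the observation that most reduces their average variance (Sacks et al., 1989; Cohn, 1996; Yu et al., 2006). Following Hübotter et al. (2024), we call them ITL and VTL.

Even complete knowledge of the function on $S$ leaves an *irreducible* variance $\eta^2(x)$ at a target $x$. The basic question is how fast the *reducible* variance $r_n(x)=\sigma_n^2(x)-\eta^2(x)$ vanishes. Hübotter et al. (2024) proved $r_n(x)=\mathcal O(\gamma_{A,S}(n)/\sqrt n)$, where $\gamma_{A,S}$ is the maximal information gain about the targets. Their proof assumes that the greedy objective is submodular.

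This assumption excludes typical transductive effects. If $f(s_1)=f(x)+z$ and $f(s_2)=z$ for an independent nuisance $z$, then $s_2$ is worthless before $s_1$ is observed and valuable afterwards. It has remained open whether the assumption is needed, and what the true rates are. We answer both questions.

Our starting point is a result of Vakili et al. (2022). They write the variance of a sparse GP as the sum of a projection error, a noise-free prediction error and a noise term. If the whole sample space is taken as the inducing set, the first term is the irreducible variance. The other two terms then yield a certificate: a target with large reducible variance must have a large posterior covariance with some *single* point of $S$. This certificate replaces submodularity.

**Contributions and paper structure.** Section 2 describes the setting. Section 3 gives the decomposition, the certificate (Theorem 3.2), and the resulting confidence intervals.

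In Section 4, we bound the reducible variance of ITL without structural assumptions (Theorem 4.1). For finite $S$, the bound is

$$r_n(x)=\mathcal O\Big(\frac{\gamma_{A,S}(n)}{n}+\eta(x)\sqrt{\frac{\gamma_{A,S}(n)}{n}}\Big).$$

This improves the earlier bound by a factor $\sqrt{\gamma_{A,S}(n)}$ even when submodularity holds. Theorems 4.2 and 4.3 give matching lower bounds, and Corollary 4.4 determines the rate on every nondegenerate finite problem.

In Section 5, we study VTL. For a Matérn kernel with smoothness $\nu$, targets $A=[0,1]^d\subseteq S$ and noise variance $\tau^2\ge0$, its largest variance has the optimal order $(\tau^2/n)^{2\nu/(2\nu+d)}+n^{-2\nu/d}$ (Theorem 5.2).

In Section 6, we give a greedy rule that asymptotically matches the best design for the worst target, including the leading constant (Theorem 6.1).

### 1.1 Related Work

The closest work is Hübotter et al. (2024). Besides the bound above, whose constant depends on the size and conditioning of $S$, they obtain $\mathcal O(\gamma_{A,S}(n)/n)$ on $A\cap S$. Both results assume submodularity, or a quantitative relaxation that then enters the bounds. For a single target, Hübotter et al. (2025) obtain a dimension-dependent $\mathcal O(\log n/\sqrt n)$ rate, again under submodularity. Gao et al. (2026) assume weak submodularity to analyze a variant of expected predictive information gain (EPIG; Bickford Smith et al., 2023). Bect et al. (2019) prove consistency, without rates, for a broad class of uncertainty reduction rules.

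**Greedy approximation.** Bian et al. (2017) bound the submodularity ratio of variance reduction. Mussmann (2026) shows that, in Bayesian linear regression, the approximation ratio for the risk of greedy variance reduction is linear in the signal-to-noise ratio. Our Theorem 5.1 is a version of that result for the reducible variance in an RKHS, and we do not regard its mechanism as new.

Lower bounding the correlation of a residual with a dictionary through an $\ell^1$ norm is standard in greedy approximation (Barron et al., 2008). In the noise-free case, Santin and Haasdonk (2017) give uniform rates for maximum-variance sampling, and Fornace and Lindsey (2024) give trace bounds for variance reduction. We know of no earlier optimal uniform rate for VTL, and no earlier lower bound of our type for ITL.

**Optimal design.** The rule in Section 6 builds on the vertex-direction method (Wynn, 1970; Fedorov, 1972) and on the concavity of information functions (Pukelsheim, 1993). Madan et al. (2019) analyze greedy methods for finite-dimensional A- and D-optimality.

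Other approaches round a convex relaxation. Allen-Zhu et al. (2021) cover the worst-case criterion when $n$ exceeds the ambient dimension. Dereziński et al. (2020) replace that dimension by an effective one for trace and determinant criteria. Camilleri et al. (2021) round in an RKHS at the cost of a constant factor. Our rule needs neither a relaxation solver nor rounding.

## 2. Kernel-Based Models and Transductive Sampling

### 2.1 Kernel-Based Regression

Let $k$ be a measurable positive definite kernel on $\mathcal X\supseteq A\cup S$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Write $\phi_x=k(x,\cdot)$. In round $t$, the learner selects $s_t\in S$, with repetitions allowed, and observes $y_t=f(s_t)+\epsilon_t$. The GP model has noise variance $\tau^2>0$. Known variances $\rho^2(s)\ge\tau^2$ reduce to this case by replacing each sample point's feature with $\tau\phi_s/\rho(s)$.

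Define

$$\Lambda_n=\Big(I+\tau^{-2}\sum_{t\le n}\phi_{s_t}\phi_{s_t}^*\Big)^{-1}.$$

The posterior covariance is $k_n(x,x')=\langle\phi_x,\Lambda_n\phi_{x'}\rangle$, and $\sigma_n^2(x)=k_n(x,x)$. With $X_n=(s_1,\dots,s_n)$ and $Y_n=(y_1,\dots,y_n)^\top$, the posterior mean is

$$\mu_n(x)=V_n^\top(x)Y_n,\qquad V_n(x)=(k_{X_n,X_n}+\tau^2I)^{-1}k_{X_n}(x).$$

Let $\mathcal H_S$ be the closed span of $\{\phi_s:s\in S\}$, with orthogonal projection $\Pi$. Set $g_x=\Pi\phi_x$ and $\eta(x)=\|\phi_x-g_x\|$. Since $\Lambda_n$ preserves $\mathcal H_S$ and is the identity on its complement,

$$r_n(x)=\langle g_x,\Lambda_ng_x\rangle,\qquad k_n(x,s)=\langle g_x,\Lambda_n\phi_s\rangle\quad(s\in S).$$

### 2.2 Sampling Rules

Let $\mathcal I$ denote mutual information under the GP model, and let $\pi$ be a probability measure on $A$. The two rules are

$$\text{ITL:}\quad s_t\in\arg\max_{s\in S}\ \mathcal I(f_A;y_s\mid Y_{t-1}),$$

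$$\text{VTL:}\quad s_t\in\arg\max_{s\in S}\ \frac{\int k_{t-1}(x,s)^2\,d\pi(x)}{\tau^2+\sigma_{t-1}^2(s)}.$$

The VTL score is the decrease in $\int\sigma^2d\pi$ caused by observing $s$. Neither score depends on the observed values. We assume that maxima are attained and that ties are broken without using the observations. A rule is *$\alpha$-approximate VTL* if it always attains at least $\alpha$ times the best VTL score.

The two information gains that we use are

$$\gamma_{A,S}(n)=\sup_{X_n\in S^n}\mathcal I(f_A;Y_n)\ \le\ \gamma_S(n)=\sup_{X_n\in S^n}\tfrac12\log\det(I+\tau^{-2}k_{X_n,X_n}).$$

A *relaxed design* is a finite nonnegative measure $w$ on $S$. Put $H_w=\tau^{-2}\int\phi_s\phi_s^*\,dw(s)$, $\Lambda_w=(I+H_w)^{-1}$ and $r_w(x)=\langle g_x,\Lambda_wg_x\rangle$. Our benchmark is

$$\mathrm{OPT}_n=\inf_{w(S)=n}\ \sup_{x\in A}r_w(x).$$

No sequence of $n$ observations does better than $\mathrm{OPT}_n$.

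**Other notations.** We write $\varrho=1+\tau^{-2}$. For finitely supported real weights $c$ on $S$, let $e_c(x)=\|g_x-\sum_sc_s\phi_s\|$. This is the largest noise-free error of the predictor $\sum_sc_sh(s)$ of $h(x)$ over the unit ball of $\mathcal H_S$.

## 3. Confidence Intervals for Transductive Regression

### 3.1 The Reducible Posterior Variance

The first statement is the decomposition of Vakili et al. (2022), with the possibly infinite set $S$ as inducing set. All results of this section are proved in Appendix A.

**Lemma 3.1.** For every design and every $x$,

$$\sigma_n^2(x)=\sup_{\|h\|\le1}\big(h(x)-\Pi h(x)\big)^2+\sup_{h\in\mathcal H_S,\,\|h\|\le1}\big(h(x)-V_n^\top(x)h_{X_n}\big)^2+\tau^2\|V_n(x)\|^2 .$$

The first term equals $\eta^2(x)$, and the second equals $\|\Lambda_ng_x\|^2$.

The function $\Lambda_ng_x$ thus has two roles. Its norm is the noise-free error, and its values on $S$ are the posterior covariances with $x$. Combining these gives the certificate.

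**Theorem 3.2.** For every design, point $x$, weight vector $c$ and relaxed design $w$,

$$r_n(x)\le e_c(x)\sqrt{r_n(x)}+\sum_sc_sk_n(x,s),\tag{1}$$

$$r_n(x)^2\le r_w(x)\Big(r_n(x)+\tau^{-2}\int k_n(x,s)^2\,dw(s)\Big).\tag{2}$$

If some combination of observations would predict $x$ much better than the current data, one of them already has a large covariance with $x$. This holds however the observations interact.

### 3.2 Confidence Intervals and Minimax Error

**Theorem 3.3.** Suppose that $\|f\|\le C_k$, that the noise terms are independent and $R$-sub-Gaussian, and that the design is independent of the noise. For each $x$, with probability at least $1-\delta$,

$$|f(x)-\mu_n(x)|\le C_k\,\eta(x)+\Big(C_k+\frac R\tau\sqrt{2\log(2/\delta)}\Big)\sqrt{r_n(x)}.$$

The argument follows Vakili et al. (2021a, 2022). In the interval of Hübotter et al. (2024), $\eta(x)$ is multiplied by a factor that grows with the information gain. Here the width tends to $C_k\eta(x)$ as $r_n(x)\to0$.

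The next result shows that $\mathrm{OPT}_n$ is also the right benchmark for methods that use the observed values.

**Theorem 3.4.** Under $\mathcal N(0,\tau^2)$ noise, every adaptive method with $n$ observations and output $\hat f$ satisfies

$$\sup_{\|f\|\le1}\sup_{x\in A}\mathbb E\big(\hat f(x)-\Pi f(x)\big)^2\ge\mathrm{OPT}_n/8.$$

For a fixed design and $\hat f=\mu_n$, the left side is at most $\sup_Ar_n$.

## 4. Information-Based Transductive Learning

### 4.1 Convergence without Submodularity

Let $\Delta_t$ be the score attained by ITL in round $t$. Define

$$\Gamma_n=\min_{t\le n}\Delta_t,\qquad \zeta_n=\sqrt{2(1+\tau^2)\Gamma_n},$$

$$U_x(\zeta)=\inf_c\Big\{\big(e_c(x)+\zeta\|c\|_1\big)^2+2\zeta\,\eta(x)\|c\|_1\Big\}.$$

**Theorem 4.1.** For every $k$, $A$, $S$ and $n\ge1$, ITL satisfies $\Gamma_n\le\gamma_{A,S}(n)/n$ and

$$r_n(x)\le U_x(\zeta_n)\qquad\text{for all }x\in A.$$

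In particular:

1. For $x\in A\cap S$, we have $\sigma_n^2(x)\le2(1+\tau^2)\gamma_{A,S}(n)/n$.
2. If $g_x=\sum_sc_s\phi_s$, as is always possible for finite $S$, then $r_n(x)\le\|c\|_1^2\zeta_n^2+2\eta(x)\|c\|_1\zeta_n$.
3. If $\gamma_{A,S}(n)=o(n)$, then $\sigma_n^2(x)\to\eta^2(x)$ for all $x\in A$. This condition always holds when $A$ is finite.

The proofs for this section are in Appendix B. The earlier bound tends to zero only if $\gamma_{A,S}(n)=o(\sqrt n)$, whereas sublinear growth suffices here.

### 4.2 Lower Bounds

The function $U_x$ cannot be improved for any kernel, sample space and target. It gives the true rate whenever the other targets belong to an independent part of the problem.

**Theorem 4.2.** Suppose that $\mathcal X$ is partitioned into $\mathcal X_1$ and $\mathcal X_2$, with $k=0$ on $\mathcal X_1\times\mathcal X_2$ and $A\cap\mathcal X_2=\{x\}$. Then ITL satisfies

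$$\frac{U_x(\zeta_n)}{22\varrho^2}\le r_n(x)\le U_x(\zeta_n).$$

The square-root behavior also occurs without independence.

**Theorem 4.3.** Let $s\in S\setminus A$, and suppose that some $b\in\mathcal H$ equals $1$ at $s$ and vanishes on the rest of $A\cup S$. If $\Gamma_n>0$, then ITL satisfies, for every $x\in A$,

$$r_n(x)\ge\frac{\langle g_x,b\rangle^2}{\|b\|^2+\tau^{-2}+\|b\|/(\tau\sqrt{2\Gamma_n})}.$$

Moreover, $\Gamma_n\ge\frac12\log(1+\sigma_n^2(a)/\tau^2)$ for every $a\in A\cap S$.

When $\langle g_x,b\rangle\ne0$, the reducible *variance* at $x$ is therefore at least of the order of the *standard deviation* on $A\cap S$. A target that can be sampled offers unlimited information, while a target with $\eta(x)>0$ offers only a bounded amount. ITL neglects the latter.

**Corollary 4.4.** Let $A$ and $S$ be finite, with a nonsingular kernel matrix on $A\cup S$. Let $x\in A$ have weights $c=k_{S,S}^{-1}k_S(x)\ne0$. Under ITL,

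$$r_n(x)=\begin{cases}\Theta(n^{-1/2})&\text{if }A\cap S\neq\emptyset\text{ and }c_s\ne0\text{ for some }s\in S\setminus A,\\ \Theta(n^{-1})&\text{otherwise.}\end{cases}$$

In both cases, $\mathrm{OPT}_n=\Theta(n^{-1})$.

**Remark 4.5.** The same gap occurs on continuous domains. Take the Matérn kernel $e^{-|x-x'|}$, with $S=[0,1]\cup\{2\}$ and $A=[0,1]\cup\{3\}$. Then ITL has $r_n(3)=\Theta(n^{-1/4})$, while $\mathrm{OPT}_n=\mathcal O(n^{-1/2})$.

## 5. Variance-Based Transductive Learning

### 5.1 Average Reducible Variance

**Theorem 5.1.** For every relaxed design $w$ of mass $m>0$, $\alpha$-approximate VTL satisfies

$$\int r_n\,d\pi\le\Big(1+\frac{\varrho m}{\alpha n}\Big)\int r_w\,d\pi .$$

For a single target and $\alpha=1$, this gives $r_n(x)\le2\inf_c\{e_c(x)^2+(1+\tau^2)\|c\|_1^2/n\}$.

The proofs for this section are in Appendix C. For finite $A$ and uniform $\pi$, exact VTL has $\max_Ar_n\le|A|(1+\varrho)\mathrm{OPT}_n$. It therefore attains the rate $1/n$ on every problem in Corollary 4.4.

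### 5.2 Uniform Convergence on Continuous Domains

An average bound does not control individual targets when $A$ is infinite. The noise-free term of Lemma 3.1 provides this control. In the next theorem we also allow $\tau=0$. In that case $\Lambda_n$ projects onto the orthogonal complement of the sampled features, and points of zero variance have score zero.

**Theorem 5.2.** Let $A\subseteq S$. Suppose that, for some $\theta\in(0,1)$ and all $h\in\mathcal H$,

$$\sup_A|h|\le C_0\|h\|_{L^2(\pi)}^{\theta}\|h\|^{1-\theta}.\tag{3}$$

Then, for all $\tau\ge0$, $\alpha$-approximate VTL satisfies

$$\sup_A\sigma_n^2\le C\Big((\tau^2/n)^{\theta}+n^{-\theta/(1-\theta)}\Big),$$

where $C$ depends only on $C_0$, $\theta$ and $\alpha$.

For a Matérn kernel with $A=[0,1]^d$ and uniform $\pi$, condition (3) holds with $\theta=2\nu/(2\nu+d)$. In that case every design with $n\ge\tau^2$ points satisfies a matching lower bound, with a constant independent of $n$ and $\tau$.

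**Remark 5.3.** EPIG maximizes $\int\mathcal I(y_s;y_x\mid Y_{t-1})\,d\pi(x)$, where $y_x$ has fresh noise. If observing $s$ reduces the variance at $x$ by $v$, the integrand is

$$\tfrac12\log\frac{\tau^2+\sigma_{t-1}^2(x)}{\tau^2+\sigma_{t-1}^2(x)-v}\in\Big[\frac{v}{2(1+\tau^2)},\ \frac{v}{2\tau^2}\Big].$$

For $\tau>0$, EPIG is thus $\varrho^{-1}$-approximate VTL, and both theorems apply to it.

## 6. An Asymptotically Optimal Greedy Rule

Both standard rules can lose a factor of order $\varrho$ permanently. The following example is of the type used by Madan et al. (2019). In $\mathbb R^2$ with $\tau\le1$, take the target $(1,0)$ and the sample features $(\tau,0)$ and $(1,\pm1)/\sqrt2$. With one target, ITL and VTL coincide.

As long as only $(\tau,0)$ has been sampled and the target variance is $v$, the VTL scores are $v^2/(1+v)$ and $v^2/(1+v+2\tau^2)$. Both rules therefore select $(\tau,0)$ forever, giving variance $1/(1+n)$. Splitting the budget between the other two points gives $1/(1+n/(2\tau^2))$.

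### 6.1 Algorithm

The loss comes from the denominator of the score, which penalizes nuisance variance that later observations would remove. We drop the denominator and give more weight to uncertain targets. For finite $A$ and $p\ge1$, select

$$s_t\in\arg\max_{s\in S}\ \sum_{x\in A}r_{t-1}(x)^{p-1}\,k_{t-1}(x,s)^2.\tag{4}$$

For $p>1$, this requires computing $\eta(x)$ once for each target.

The *anytime* version uses (4) as written. The *annealed* version knows the horizon $n$ and evaluates (4) in round $t$ with surrogate noise variance $\tau_t^2=\tau^2t/n$. Both are assessed at the true variance $\tau^2$.

**Theorem 6.1.** If $n>2p\gamma_S(n)$, the anytime version satisfies

$$\max_Ar_n\le\frac{|A|^{1/p}}{1-\exp(-1+2p\gamma_S(n)/n)}\ \mathrm{OPT}_n.$$

Let $B_n=(1+8\gamma_S(n))\log_2(2n)$. If $n>pB_n$, the annealed version satisfies

$$\max_Ar_n\le|A|^{1/p}\,\frac{n+1}{n-pB_n}\ \mathrm{OPT}_n.$$

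Appendix D contains the proof. When $\gamma_S(n)=o(n)$, the first factor tends to $|A|^{1/p}e/(e-1)$. When $B_n\log(2|A|)=o(n)$, the choice $p=\sqrt{n\log(2|A|)/B_n}$ makes the second factor

$$1+\mathcal O\Big(\sqrt{B_n\log(2|A|)/n}\Big).$$

### 6.2 Extension to Continuous Domains

Let $A\subset\mathbb R^d$ be bounded and let $x\mapsto\phi_x$ be Hölder continuous. Then $A$ has a $1/n$-net of polynomial size in the metric $\|\phi_x-\phi_{x'}\|$. Run the annealed rule on this net.

Since $\Lambda_n\preceq I$, the function $\sqrt{r_n}$ is $1$-Lipschitz in that metric. Also $\mathrm{OPT}_n\ge\sup_A\|g_x\|^2/(1+n/\tau^2)$, so the discretization error is $o(\sqrt{\mathrm{OPT}_n})$ unless every $r_n(x)$ is zero. Consequently,

$$\sup_Ar_n\le(1+o(1))\,\mathrm{OPT}_n\qquad\text{whenever }\gamma_S(n)\log^2n=o(n).$$

**Remark 6.2.** On compact $S$, the information gain is polylogarithmic for the squared exponential kernel (Srinivas et al., 2010), and is $\tilde{\mathcal O}(n^{d/(2\nu+d)})$ for Matérn kernels with $\nu>1/2$ (Vakili et al., 2021b). The conclusion holds for both, however $A$ is placed relative to $S$. By Theorem 3.4, the resulting estimator of $\Pi f$ is minimax optimal within a factor $8+o(1)$ among all adaptive methods.

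## 7. Conclusion

Transductive active learning converges without submodularity. Treating the sample space as an inducing set gives sharp rates for ITL, which can be the square root of the optimal ones, and optimal rates for VTL. A modified greedy rule also attains the optimal constant when the horizon is known. We have not determined the best constant for an unknown horizon.

---

The appendices use three elementary facts throughout. Variances do not increase with $n$. The operators satisfy $(1+n/\tau^2)^{-1}I\preceq\Lambda_n\preceq I$. For any positive invertible $M$, Cauchy–Schwarz gives

$$\langle g,b\rangle^2\le\langle g,M^{-1}g\rangle\langle b,Mb\rangle.\tag{5}$$

## A. Proofs for Section 3 (Decomposition and Confidence Intervals)

**Proof of Lemma 3.1.** Put $v_t=k_n(x,s_t)/\tau^2$. Expanding $\Lambda_n^{-1}\Lambda_ng_x=g_x$ gives

$$\Lambda_ng_x=g_x-\sum_tv_t\phi_{s_t}.\tag{6}$$

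Pairing with each $\phi_{s_j}$ shows that $\tau^2v=k_{X_n}(x)-k_{X_n,X_n}v$, so $v=V_n(x)$.

The first supremum in the lemma is $\|\phi_x-g_x\|^2$. By (6), the second is $\|\Lambda_ng_x\|^2$. Finally,

$$r_n(x)=\langle\Lambda_ng_x,\Lambda_n^{-1}\Lambda_ng_x\rangle=\|\Lambda_ng_x\|^2+\tau^2\|V_n(x)\|^2.\qquad\square$$

**Proof of Theorem 3.2.** Let $h=\Lambda_ng_x$. Then $\|h\|^2\le r_n(x)$ by Lemma 3.1, and $h(s)=k_n(x,s)$ on $S$. Inequality (1) follows from

$$r_n(x)=\Big\langle g_x-\sum_sc_s\phi_s,\ h\Big\rangle+\sum_sc_sh(s).$$

Inequality (2) follows from (5) with $g=g_x$, $b=h$ and $M=I+H_w$. $\square$

**Proof of Theorem 3.3.** By (6),

$$f(x)-\mu_n(x)=\langle f,\phi_x-g_x\rangle+\langle f,\Lambda_ng_x\rangle-\sum_tv_t\epsilon_t.\tag{7}$$

The first two terms are bounded in absolute value by $C_k\eta(x)$ and $C_k\sqrt{r_n(x)}$. The third is sub-Gaussian with parameter $R\|V_n(x)\|\le R\sqrt{r_n(x)}/\tau$. A Chernoff bound completes the proof. $\square$

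**Proof of Theorem 3.4.** The last two terms of (7) equal $\Pi f(x)-\mu_n(x)$. For $\|f\|\le1$, their mean square is at most $r_n(x)$ by Lemma 3.1.

For the lower bound, let $w$ be the expected counting measure of the method's samples when $f=0$. It has mass $n$. For $x$ with $r_w(x)>0$, put $f_1=\Lambda_wg_x/\sqrt{r_w(x)}$. Then

$$\|f_1\|^2+\tau^{-2}\int f_1^2\,dw=1,\qquad \Pi f_1(x)=\sqrt{r_w(x)}.$$

By the chain rule, the KL divergence from the law under $0$ to the law under $f_1$ is $\int f_1^2dw/(2\tau^2)\le1/2$. Their total variation distance is therefore at most $1/2$.

Since $z^2+(z-\sqrt{r_w(x)})^2\ge r_w(x)/2$ for all $z$, the two risks at $x$ sum to at least $r_w(x)/4$. Take the larger risk and then the supremum over $x$. $\square$

## B. Proofs for Section 4 (Rates for ITL)

### B.1 Proof of Theorem 4.1 (Upper Bound)

The chain rule gives $\sum_{t\le n}\Delta_t=\mathcal I(f_A;Y_n)\le\gamma_{A,S}(n)$, which bounds $\Gamma_n$.

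Fix a round $t$ and $x\in A$, and put $\zeta^2=2(1+\tau^2)\Delta_t$. Two jointly Gaussian variables with correlation $u$ have mutual information $-\frac12\log(1-u^2)\ge u^2/2$. For every $s\in S$, we have $\mathcal I(f(x);y_s\mid Y_{t-1})\le\mathcal I(f_A;y_s\mid Y_{t-1})\le\Delta_t$. Hence

$$k_{t-1}(x,s)^2\le2\Delta_t\,\sigma_{t-1}^2(x)\big(\tau^2+\sigma_{t-1}^2(s)\big)\le\zeta^2\sigma_{t-1}^2(x).$$

Write $r=r_{t-1}(x)$ and use $\sigma_{t-1}(x)\le\eta(x)+\sqrt r$ in (1):

$$r\le\big(e_c(x)+\zeta\|c\|_1\big)\sqrt r+\zeta\eta(x)\|c\|_1.$$

Applying $a\sqrt r\le(a^2+r)/2$ and minimizing over $c$ gives

$$r_{t-1}(x)\le U_x\Big(\sqrt{2(1+\tau^2)\Delta_t}\Big).\tag{8}$$

Choose the round that attains $\Gamma_n$ and use $r_n\le r_{t-1}$.

Items 1 and 2 follow by substituting an exact representation of $g_x$. For item 3, $e_c(x)$ can be made arbitrarily small, so $U_x(\zeta)\to0$ as $\zeta\to0$. If $A$ is finite, the posterior covariance of $f_A$ is at least $(1+n/\tau^2)^{-1}$ times its prior covariance. Thus $\gamma_{A,S}(n)\le\frac{|A|}2\log(1+n/\tau^2)$. $\square$

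### B.2 Proof of Theorem 4.2 (Tightness)

Write $r=r_n(x)$ and $\sigma=\sigma_n(x)$. If $r=0$, then $g_x=0$ and $U_x\equiv0$, so assume $r>0$.

The two parts of the process remain independent after conditioning. For $s\in\mathcal X_2$, the ITL score is half the logarithm of the ratio of the variances at $x$ before and after observing $s$. The $N\le n$ samples taken in $\mathcal X_2$ therefore form a run of single-target VTL on $S\cap\mathcal X_2$. Let $a_j$ be the reducible variance after $j$ of them, so that $a_N=r$.

Each of these samples has score at least $\Gamma_n$, and so

$$a_{j-1}-a_j\ge(e^{2\Gamma_n}-1)(\eta^2(x)+a_j)\ge2\Gamma_n\sigma^2.$$

Summing over $j>\lfloor N/2\rfloor$ gives $a_{\lfloor N/2\rfloor}\ge N\Gamma_n\sigma^2$.

For $N\ge2$, apply Theorem 5.1 with $w$ equal to the counting measure of these $N$ samples. This gives $a_{\lfloor N/2\rfloor}\le(1+3\varrho)r$. For $N\le1$, we have $a_0\le\varrho r$ directly. In all cases,

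$$N\Gamma_n\sigma^2\le4\varrho r.$$

Let $c$ be the weights $V_n(x)$, summed over repeated points. They vanish on $\mathcal X_1$. Lemma 3.1 gives $e_c(x)^2\le r$ and $\|c\|_1^2\le N\|V_n(x)\|^2\le Nr/\tau^2$. Therefore

$$\zeta_n^2\|c\|_1^2\sigma^2\le2\varrho r\cdot N\Gamma_n\sigma^2\le8\varrho^2r^2.$$

Since $\sigma\ge\max\{\eta(x),\sqrt r\}$, we obtain $U_x(\zeta_n)\le(1+3\varrho)^2r+6\varrho r\le22\varrho^2r$. $\square$

### B.3 Proof of Theorem 4.3 (Lower Bound without Independence)

Suppose that $s$ is selected $N$ times in the first $n$ rounds. If $N\ge2$, let $t$ be the last of these rounds and write $\Lambda=\Lambda_{t-1}$. Since $b$ vanishes on $S\setminus\{s\}$,

$$\Lambda^{-1}b=b+\frac{N-1}{\tau^2}\phi_s,\qquad\text{so}\qquad\Lambda\phi_s=\frac{\tau^2}{N-1}(b-\Lambda b).$$

Every $u\in\operatorname{span}\{\phi_a:a\in A\}$ is orthogonal to $b$. The part of the posterior variance of $f(s)$ explained by $f_A$ is thus

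$$q=\sup_{u\neq0}\frac{\langle u,\Lambda\phi_s\rangle^2}{\langle u,\Lambda u\rangle}=\frac{\tau^4}{(N-1)^2}\sup_{u\neq0}\frac{\langle u,\Lambda b\rangle^2}{\langle u,\Lambda u\rangle}\le\frac{\tau^4\|b\|^2}{(N-1)^2}.$$

As $q\le\sigma_{t-1}^2(s)$,

$$\Gamma_n\le\Delta_t=\tfrac12\log\Big(1+\frac{q}{\tau^2+\sigma_{t-1}^2(s)-q}\Big)\le\frac{\tau^2\|b\|^2}{2(N-1)^2}.$$

Hence $N\le1+\tau\|b\|/\sqrt{2\Gamma_n}$, which also holds when $N\le1$. By (5), $r_n(x)\ge\langle g_x,b\rangle^2/(\|b\|^2+N/\tau^2)$, proving the first claim.

For the second, a point $a\in A\cap S$ has score $\frac12\log(1+\sigma_{t-1}^2(a)/\tau^2)$ in round $t$, and $\sigma_{t-1}(a)\ge\sigma_n(a)$. $\square$

### B.4 Proofs of Corollary 4.4 and Remark 4.5 (Explicit Rates)

In the corollary, $g_x=\sum_sc_s\phi_s\ne0$, so every relaxed design of mass $n$ has $r_w(x)=\Omega(1/n)$. The uniform design has variance $\mathcal O(1/n)$ at each point of $S$, and hence $\mathrm{OPT}_n=\Theta(1/n)$.

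*Case $A\cap S\ne\emptyset$.* Theorem 4.3's score bound gives $\Gamma_n=\Omega(1/n)$; its proof does not use $b$. Some point is sampled $N\ge n/|S|$ times. At its last selection, its variance is at most $\tau^2/(N-1)$, so its score is at most $1/(2(N-1))$. Thus $\Gamma_n=\Theta(1/n)$.

If $c_s\ne0$ for some $s\in S\setminus A$, nonsingularity provides the function $b$ of Theorem 4.3, with $\langle g_x,b\rangle=c_s$. Theorems 4.1 and 4.3 then give $r_n(x)=\Theta(n^{-1/2})$. Otherwise $c$ is supported on $A\cap S$, and

$$\sqrt{r_n(x)}\le\sum_s|c_s|\sigma_n(s)\le\|c\|_1\zeta_n=\mathcal O(n^{-1/2}).$$

*Case $A\cap S=\emptyset$.* The posterior covariance of $f_A$ is $G+G_t$. Here $G$ is the nonsingular Gram matrix of the vectors $\phi_a-g_a$, and $G_t=[\langle g_a,\Lambda_tg_{a'}\rangle]_{a,a'\in A}$. Put $J_t=\frac12\log\det(I+G^{-1}G_t)$, so that $\Delta_{t+1}=J_t-J_{t+1}$.

The scores are bounded by $\frac12\log\varrho$. By (8), for constants independent of $t$,

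$$J_t\le C\sum_{a\in A}r_t(a)\le C'\sqrt{J_t-J_{t+1}}.$$

Hence $1/J_{t+1}\ge1/J_t+C'^{-2}$ and $J_t=\mathcal O(1/t)$. It follows that $\Gamma_n\le2J_{\lfloor n/2\rfloor}/n=\mathcal O(n^{-2})$. Theorem 4.1 gives $r_n(x)=\mathcal O(1/n)$.

*Remark 4.5.* We have $g_3=e^{-1}\phi_2$. The hat function on $[3/2,5/2]$ serves as $b$, so $r_n(3)=\Theta(\sqrt{\Gamma_n})$. The lower bound in Theorem 5.2, with $\nu=1/2$ and $d=1$, gives $\Gamma_n=\Omega(n^{-1/2})$.

Conversely, divide $S$ into $\{2\}$ and $J=\lceil\sqrt n\rceil$ equal intervals. One cell receives $N\ge n/(J+1)$ samples. Predicting the function at the last of them by the average of the earlier observations has mean squared error at most $2/J+\tau^2/(N-1)$. This bounds its posterior variance, so $\Gamma_n=\mathcal O(n^{-1/2})$.

Finally, spending half the budget at $2$ and half on the design of Theorem 5.2 gives $\mathrm{OPT}_n=\mathcal O(n^{-1/2})$. $\square$

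## C. Proofs for Section 5 (Rates for VTL)

### C.1 Proof of Theorem 5.1 (Average Variance)

Let bars denote integration against $\pi$. Targets with $g_x=0$ contribute nothing, and we may assume $\bar r_w>0$. Divide (2) by $r_w(x)$, integrate, and apply Cauchy–Schwarz:

$$\frac{\bar r_t^2}{\bar r_w}-\bar r_t\le\frac m{\tau^2}\sup_{s\in S}\int k_t(x,s)^2\,d\pi(x).$$

The denominator of the VTL score is at most $1+\tau^2$. Therefore

$$\frac1{\bar r_{t+1}}-\frac1{\bar r_t}\ge\frac{\bar r_t-\bar r_{t+1}}{\bar r_t^2}\ge\frac{\alpha}{\varrho m}\Big(\frac1{\bar r_w}-\frac1{\bar r_t}\Big).$$

In each round, the positive part of $1/\bar r_w-1/\bar r_t$ is multiplied by at most $e^{-\alpha/(\varrho m)}$. With $z=\alpha n/(\varrho m)$, we get $\bar r_n\le\bar r_w/(1-e^{-z})\le(1+1/z)\bar r_w$.

For a single target, the case $c=0$ is immediate. Otherwise take $w_s=m|c_s|/\|c\|_1$ and $h=\Lambda_wg_x$. We have $r_w(x)\le e_c(x)\|h\|+\sum_sc_sh(s)$ and $\|h\|^2+\tau^{-2}\sum_sw_sh(s)^2=r_w(x)$. Cauchy–Schwarz gives $r_w(x)\le e_c(x)^2+\tau^2\|c\|_1^2/m$. Set $m=n/\varrho$. $\square$

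### C.2 Proof of Theorem 5.2 (Uniform Convergence)

For $x\in A\subseteq S$, put $h=k_t(x,\cdot)=\Lambda_t\phi_x$ and $v=\sigma_t^2(x)$. Then $h(x)=v$ and $\|h\|^2\le v$, by Lemma 3.1 or directly when $\tau=0$. Condition (3) yields $\|h\|_{L^2(\pi)}^2\ge C_0^{-2/\theta}v^{1+1/\theta}$.

Since $x$ is itself a candidate, round $t+1$ reduces $\int\sigma^2d\pi$ by at least

$$\alpha C_0^{-2/\theta}\,\frac{v^{1+1/\theta}}{\tau^2+v},\tag{9}$$

which is increasing in $v$.

Let $\varepsilon=\frac12\sup_A\sigma_n^2$, assumed positive, and let $\varepsilon_j=2^j\varepsilon$. For $j\ge0$, consider the times $t<n$ with $\sup_A\sigma_t^2\in(\varepsilon_j,2\varepsilon_j]$. At the first of them, $\int\sigma_t^2d\pi\le2\varepsilon_j$. By (9), their number is at most

$$2\alpha^{-1}C_0^{2/\theta}(\tau^2+\varepsilon_j)\varepsilon_j^{-1/\theta}.$$

Summing the two geometric series gives $n\le C'(\tau^2\varepsilon^{-1/\theta}+\varepsilon^{1-1/\theta})$. One of the two terms on the right is at least $n/2$, which proves the upper bound.

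The Matérn RKHS is norm-equivalent to the Sobolev space of order $\beta=\nu+d/2$ (Wendland, 2005). On the unit cube, the Gagliardo–Nirenberg inequality states that $\|h\|_\infty\le C\|h\|_{L^2}^{1-d/(2\beta)}\|h\|_{H^\beta}^{d/(2\beta)}$. This is (3).

For the lower bound, split the cube into $J=j^d$ equal cubes. The interior of one contains at most $\lfloor n/J\rfloor$ samples. Take a rescaled smooth bump $b$ supported there, with $|b|\le1$, value $1$ at the center $x$, and $\|b\|^2\le CJ^{2\nu/d}$. By (5),

$$\sigma_n^2(x)\ge\big(CJ^{2\nu/d}+\lfloor n/J\rfloor/\tau^2\big)^{-1}.$$

When $J>n$, the second term is absent and the bound also holds for $\tau=0$. Taking $J\asymp n$ with $J>n$ gives the order $n^{-2\nu/d}$. For $0<\tau^2\le n$, taking $J\asymp(n/\tau^2)^{d/(2\nu+d)}$ gives the order $(\tau^2/n)^{\theta}$. $\square$

## D. Proof of Theorem 6.1 (Optimality of the Greedy Rule)

Discard targets with $g_x=0$; if none remain, there is nothing to prove. For a positive invertible operator $M$ and $E\succeq0$, define

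$$r_M(x)=\langle g_x,M^{-1}g_x\rangle,\qquad\Phi(M)=\Big(\sum_xr_M(x)^p\Big)^{-1/p},$$

$$D_M(E)=\Phi(M)^{p+1}\sum_xr_M(x)^{p-1}\langle M^{-1}g_x,EM^{-1}g_x\rangle.$$

The function $\Phi$ is increasing and homogeneous of degree one. The map $D_M$ is linear and increasing, with $D_M(M)=\Phi(M)$.

**Lemma D.1.**

1. $D_M(M')\ge\Phi(M')$ for every positive invertible $M'$.
2. If $0\preceq E\preceq LM$, then $\Phi(M+E)\ge\Phi(M)+D_M(E)/(1+pL)$.

*Proof.* As in (2), inequality (5) gives $\langle M^{-1}g_x,M'M^{-1}g_x\rangle\ge r_M(x)^2/r_{M'}(x)$. Hölder's inequality gives $\sum_xr_M^{p+1}/r_{M'}\ge\Phi(M')/\Phi(M)^{p+1}$. This proves the first claim.

For the second, $F=M^{-1/2}EM^{-1/2}$ satisfies $(I+F)^{-1}\preceq I-F/(1+L)$. Put

$$a_x=\frac{\langle M^{-1}g_x,EM^{-1}g_x\rangle}{r_M(x)}\le L,\qquad u_x=\frac{a_x}{1+L}.$$

Then $r_{M+E}(x)\le(1-u_x)r_M(x)$. Bernoulli's inequality gives $(1-u)^{-p}\ge1+pu/(1-u)$, and so

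$$1-(1-u_x)^p\ge\frac{pu_x}{1+(p-1)u_x}\ge\frac{pa_x}{1+pL}.$$

Summing over targets yields $\Phi(M+E)^{-p}\le\Phi(M)^{-p}(1-pz)$, where $z=D_M(E)/((1+pL)\Phi(M))$. Now use $(1-pz)^{-1/p}\ge1+z$. $\square$

Fix a relaxed design $w$ of mass $n$. Write $\Phi_w=\Phi(I+H_w)$ and $E_t=\tau^{-2}\phi_{s_t}\phi_{s_t}^*$. Since

$$\max_Ar_n\le1/\Phi(\Lambda_n^{-1}),\qquad 1/\Phi_w\le|A|^{1/p}\max_Ar_w,$$

it suffices to compare $\Phi(\Lambda_n^{-1})$ with $\Phi_w$ and take the infimum over $w$.

**Anytime version.** Let $M_t=\Lambda_{t-1}^{-1}$. Rule (4) maximizes $D_{M_t}(\phi_s\phi_s^*)$ over $s$. Lemma D.1 and $I\preceq M_t$ give

$$nD_{M_t}(E_t)\ge D_{M_t}(I+H_w)-D_{M_t}(I)\ge\Phi_w-\Phi(M_t).$$

Also $E_t\preceq\ell_tM_t$, with $\ell_t=\sigma_{t-1}^2(s_t)/\tau^2$. In round $t$, the positive part of $\Phi_w-\Phi(M_t)$ is thus multiplied by at most $\exp(-1/(n(1+p\ell_t)))$.

The identity $\sum_t\log(1+\ell_t)=\log\det(I+\tau^{-2}k_{X_n,X_n})$ implies

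$$\sum_{t\le n}\frac1{1+p\ell_t}\ge n-p\sum_{t\le n}\log(1+\ell_t)\ge n-2p\gamma_S(n).$$

Hence $\Phi(\Lambda_n^{-1})\ge(1-e^{-1+2p\gamma_S(n)/n})\Phi_w$.

**Annealed version.** Now let $M_t=(t/n)I+\sum_{i<t}E_i$. Its inverse is a scalar multiple of the posterior covariance operator at noise variance $\tau_t^2$, so the rule again maximizes $D_{M_t}(\phi_s\phi_s^*)$. The increment $M_{t+1}-M_t=I/n+E_t$ therefore satisfies

$$D_{M_t}(I/n+E_t)\ge\frac1nD_{M_t}(I+H_w)\ge\frac{\Phi_w}n.$$

This increment is at most $L_tM_t$, where

$$L_t=\frac1t+\ell_t,\qquad\ell_t=\Big\langle\phi_{s_t},\Big(\tau_t^2I+\sum_{i<t}\phi_{s_i}\phi_{s_i}^*\Big)^{-1}\phi_{s_t}\Big\rangle.$$

Summing the second part of Lemma D.1 over the rounds gives

$$\Phi(M_{n+1})\ge\frac{\Phi_w}n\sum_{t\le n}\frac1{1+pL_t}\ge\frac{\Phi_w}n\Big(n-p\sum_{t\le n}\Big[\frac1t+\log(1+\ell_t)\Big]\Big).$$

Consider the rounds $t\le n$ in a block $[2^j,2^{j+1})$, and put $q=\lceil n/2^j\rceil$. The terms $1/t$ sum to at most $1$ on this block. Since $\tau_t^2\ge\tau^2/q$ there, replacing $\tau_t^2$ by $\tau^2/q$ can only increase $\ell_t$.

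The sum of $\log(1+\ell_t)$ over the block is therefore at most twice the information gain of the design that repeats each point selected before round $2^{j+1}$ exactly $q$ times. That design has at most $4n$ points. By subadditivity of $\gamma_S$, the sum is at most $8\gamma_S(n)$.

There are at most $\log_2(2n)$ blocks, so $\Phi(M_{n+1})\ge\Phi_w(n-pB_n)/n$. Finally, $M_{n+1}\preceq(1+1/n)\Lambda_n^{-1}$, which gives

$$\Phi(\Lambda_n^{-1})\ge\frac{n-pB_n}{n+1}\,\Phi_w.\qquad\square$$
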